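# The limits of low-rank inequalities for integer quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer and Letchford derived several classes of valid inequalities for integer quadratic programs, most of which have a quadratic part of small rank. This paper bounds the proportion of the integrality gap that is closed, for the worst strictly convex objective, by *all* valid inequalities of rank at most $k$. With $n$ free integer variables, the split inequalities close a proportion of order $1/n$. This order is unchanged if and only if $k=O(n/\log n)$, and a constant proportion is closed if and only if $n-k=O(n/\log n)$. With $n\ge3$ non-negative integer variables, rank $n-2$ may close an arbitrarily small proportion, whereas rank $n-1$ always closes a constant proportion.

**Keywords** Integer quadratic programming · Valid inequalities · Integrality gaps · Geometry of numbers

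**Mathematics Subject Classification** 90C10 · 90C57 · 11H06

## 1 Introduction

An unconstrained integer quadratic program is a problem of the form
$$\min\{f(x):x\in\mathbb Z^n\}\qquad\text{or}\qquad\min\{f(x):x\in\mathbb Z^n_+\},$$
where $f$ is quadratic. We call these the *free* and *non-negative* cases. Replacing $xx^T$ by a matrix variable $X$ turns them into linear problems over the closed convex hulls of the feasible pairs $(x,xx^T)$. Burer and Letchford [5] denote these hulls by $\mathrm{MIQ}_{n,0}$ and $\mathrm{MIQ}^+_{n,0}$.

A valid inequality for either hull can be written as $A\bullet X+2b^Tx+\gamma\ge0$. By its *rank* we mean the rank of the symmetric matrix $A$. The psd and split inequalities of [5] have rank one, and the non-standard splits have rank at most two. Any inequality obtained from a hull in $k$ variables, by canonical extension and affine symmetries, has rank at most $k$.

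We ask how far this approach can be taken. We therefore impose every valid inequality of rank at most $k$, and measure the proportion of the integrality gap that is closed. Write $1/g(n,k)$ for the worst proportion over strictly convex objectives in the free case. We prove that, for absolute constants $c,C>0$,
$$c\,n^{1-k/n}\ \le\ g(n,k)\ \le\ C\min\{n^{1-ck/n},\ n^{C(1-k/n)}\}.\tag{1}$$
Thus a complete description of the hull in $n/\log n$ variables would improve the guarantee of the split inequalities by only a constant factor. A complete description in $0.99n$ variables would still leave a ratio that grows as a power of $n$.

The non-negative case is different. For each fixed $n\ge3$, the inequalities of rank at most $n-2$ give no guarantee at all. Those of rank at most $n-1$ give a guarantee independent of $n$.

Section 2 surveys earlier work and lists the results that we borrow. Section 3 defines the relaxations and states the main theorems. The free case occupies Sect. 4 (lower bound) and Sect. 5 (upper bounds), and the non-negative case occupies Sect. 6. Section 7 raises two open problems.

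## 2 Literature review

We discuss valid inequalities in Sect. 2.1, lattices in Sect. 2.2 and discrete Gaussians in Sect. 2.3.

### 2.1 Valid inequalities

The *split inequalities* linearise $(v^Tx-s)(v^Tx-s-1)\ge0$, for $v\in\mathbb Z^n$ and $s\in\mathbb Z$. It is shown in [5] that they describe $\mathrm{MIQ}_{2,0}$ but not $\mathrm{MIQ}_{6,0}$. They were tested computationally in [4,14]. The gap inequalities of [9] are further rank-one inequalities for the non-negative case.

The closest work is that of Wei, Xu and Yu [19]. Building on Erdahl [8], they identify the facets of $\mathrm{MIQ}_{n,0}$ with perfect Delaunay polyhedra. They show that split inequalities suffice exactly when $n\le5$. They also study the *Chvátal–Gomory (CG) cuts*, which linearise $p(x)\ge\lceil\min_{\mathbb R^n}p\rceil$ for quadratics $p$ that are bounded below and integer-valued on $\mathbb Z^n$. These suffice exactly when $n\le6$. Dutour's polytopes [7] give facets of rank $n$ for every $n\ge6$.

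These results concern exactness. We know of no earlier lower bound on $g(n,k)$ that grows with $n$.

### 2.2 Lattices

For a lattice $\Lambda$, we write $\Lambda^*$ for its dual and $\mu(\Lambda)$ for its covering radius, both taken within its span. If $\Lambda'$ is a primitive sublattice and $\Pi$ is the projection orthogonal to it, then
$$\operatorname{dist}(t,\Lambda)^2\le\operatorname{dist}(\Pi t,\Pi\Lambda)^2+\mu(\Lambda')^2.\tag{2}$$
The dual of $\Pi\Lambda$ is a sublattice of $\Lambda^*$. Every closed subgroup of $\mathbb R^n$ is the orthogonal sum of a subspace and a lattice. A ball of radius $R\sqrt d$ in $\mathbb R^d$ has volume at most $(2\pi eR^2)^{d/2}$.

A lattice is *stable* if it has determinant 1 and no sublattice has smaller determinant. We use three known results.

**(L1)** Every lattice has a *canonical filtration* $\{0\}=\Lambda_0\subset\dots\subset\Lambda_m=\Lambda$ by primitive sublattices [10,16]. The projection of $\Lambda_i$ orthogonal to $\Lambda_{i-1}$ is $s_i$ times a stable lattice of some rank $d_i$, and $s_1<\dots<s_m$. Every sublattice of rank $j$ has determinant at least $s_1^j$. Projecting orthogonally to $\Lambda_i$ gives a lattice with factors $s_{i+1},\dots,s_m$.

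**(L2)** There is an absolute constant $C_0\ge4$ such that every stable lattice of rank $d$ satisfies $\mu^2\le C_0d$. Regev and Stephens-Davidowitz [16, Sect. 6] derived this from the slicing conjecture, which Klartag and Lehec [12] later proved. By (2), it follows that $\mu(\Lambda_j)^2\le C_0\sum_{i\le j}d_is_i^2$.

**(L3)** There is an absolute constant $c_0>0$ such that, for every $n$, some lattice of determinant 1 in $\mathbb R^n$ satisfies $\det(N)^{2/j}\ge c_0n^{1-j/n}$ for all $j\ge1$ and all sublattices $N$ of rank $j$. For large $n$, this is due to Shapira and Weiss [17, Proposition 3], using Thunder [18]. For small $n$, take $\mathbb Z^n$ and decrease $c_0$.

### 2.3 Discrete Gaussians

Let $\Lambda$ span $\mathbb R^d$. Put $\rho_s(x)=\exp(-\pi\|x\|^2/s^2)$, and extend $\rho_s$ to sets by summation. A *Gaussian vector of $\Lambda^*$ with parameter $s$* takes each value $v\in\Lambda^*$ with probability proportional to $\rho_s(v)$. Poisson summation gives
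$$\varphi_s(y):=\mathbb E\,e^{2\pi i v^Ty}=\rho_{1/s}(\Lambda+y)/\rho_{1/s}(\Lambda)\in(0,1].$$
Of the next three facts, the first two are from Banaszczyk [3, Lemmas 1.3 and 1.5] and the third is from [15].

**(G1)** $\mathbb E\,vv^T\preceq s^2I/(2\pi)$.

**(G2)** If $\operatorname{dist}(y,\Lambda)\ge\sqrt d$, then $\varphi_1(y)\le2(\sqrt{2\pi e}\,e^{-\pi})^d\le e^{-d}$.

**(G3)** $\varphi_s(x)^2\varphi_s(y)^2\le\varphi_s(x+y)\varphi_s(x-y)$.

## 3 The relaxations and their basic properties

This section fixes the notation and states the two main theorems. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 3.1 Definitions and main results

We represent a point $(x,X)$ by the pair $(t,\Sigma)$, where $t=x$ and $\Sigma=X-xx^T$. At this point, the linearisation of $q(x)=x^TAx+2b^Tx+\gamma$ has the value
$$q[t,\Sigma]=q(t)+A\bullet\Sigma.$$
The rank of $q$ is that of $A$. Ranks and values are preserved by invertible affine changes of variables, so we may replace $\mathbb Z^n$ by any lattice.

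For $1\le k\le n$, let $R_{n,k}$ be the set of pairs with $q[t,\Sigma]\ge0$ for every $q$ of rank at most $k$ that is non-negative on $\mathbb Z^n$. Define $R^+_{n,k}$ likewise, using $\mathbb Z^n_+$. In both sets, $\Sigma$ is positive semidefinite (psd).

Given a strictly convex quadratic $f$, let $z_I$ and $z_C$ be its minima over $\mathbb Z^n$ and $\mathbb R^n$. Let $z_R$ be the infimum of $f[t,\Sigma]$ over the relaxation. When $z_I>z_C$, the *gap ratio* is
$$(z_I-z_C)/(z_R-z_C).$$
Let $g(n,k)$ be the supremum of this ratio for $R_{n,k}$. Define $g^+(n,k)$ in the same way, using $\mathbb Z^n_+$, $\mathbb R^n_+$ and $R^+_{n,k}$. As in [5], $\mathrm{MIQ}^+_{0,n}$ is the hull for non-negative continuous variables.

**Theorem 1** *The bounds (1) hold for all $1\le k\le n$. The lower bound persists when all CG cuts, of any rank, are added to $R_{n,k}$. The split inequalities alone have gap ratio at most $5n+1$.*

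**Corollary 1** *Let $k=k(n)$. Then $g(n,k)=\Theta(n)$ if and only if $k=O(n/\log n)$, and $g(n,k)=O(1)$ if and only if $n-k=O(n/\log n)$.*

**Theorem 2** *For every $n\ge3$, we have $g^+(n,n-2)=\infty$. This persists when $R^+_{n,n-2}$ is intersected with both $\mathrm{MIQ}_{n,0}$ and $\mathrm{MIQ}^+_{0,n}$. For every $n\ge2$, we have $g^+(n,n-1)\le C$.*

We will use the inequality
$$n^{j/n}\le2j\qquad(1\le j\le n).\tag{3}$$
It holds because $\ln(2j)-(j/n)\ln n$ is concave in $j$ and positive at both ends.

### 3.2 A rounding lemma

The next lemma extends (L2) to all quadratic forms. Determinantal bounds of this kind go back to Dadush and Regev [6], and a closely related bound for general convex bodies is given in [13, Theorem 1.2].

**Lemma 1** *Let $L$ be a lattice spanning $\mathbb R^d$, and suppose that every sublattice of $L^*$ has determinant at least 1. Then, for every psd matrix $A$ and every $y\in\mathbb R^d$,*
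$$\inf_{x\in L}(x-y)^TA(x-y)\le C_0\operatorname{tr}A.$$

*Proof* By passing to $A+\varepsilon I$, we may assume that $A$ is positive definite. Let $B=A^{1/2}$ have eigenvalues $\beta_1\ge\dots\ge\beta_d$. List the factors $s_i$ of the canonical filtration of $BL$, each repeated $d_i$ times, as $\sigma_1\ge\dots\ge\sigma_d$. By (L2), it suffices to show that $\sum\sigma_l^2\le\sum\beta_l^2$.

Project $BL$ orthogonally to a member of its filtration. If the image has rank $r$, its determinant is $\sigma_1\cdots\sigma_r$. Its dual is $B^{-1}N$ for a sublattice $N$ of $L^*$, and $\det(B^{-1}N)\ge1/(\beta_1\cdots\beta_r)$. Hence
$$\sum_{l\le r}\ln\sigma_l\le\sum_{l\le r}\ln\beta_l.$$
Between consecutive such ranks, the left side is linear in $r$ and the right side is concave. The inequality therefore holds for every $r$. Applying the weak majorisation inequality to the increasing convex function $e^{2x}$ completes the proof. □

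## 4 The free case: a lower bound

Here we find a point of the relaxation for which $t$ is far from the lattice but $\Sigma$ is small.

**Proposition 1** *The intersection of $R_{n,k}$ with all CG cuts has gap ratio at least $c\,n^{1-k/n}$ for some strictly convex quadratic objective.*

*Proof* Let $\Lambda^*$ be the lattice in (L3), and put $\Gamma=c_0n^{1-k/n}$ and $\sigma^2=C_0/\Gamma$. We claim that $(t,\sigma^2I)$ satisfies all the stated inequalities for $\Lambda$, whatever $t$ is.

Let $q$ be non-negative on $\Lambda$. Then $A$ is psd [5, Lemma 4]. Moreover, $Au=0$ implies $b^Tu=0$, since otherwise $q$ would be unbounded below on the lattice points within distance $\mu(\Lambda)$ of the line $\mathbb Ru$. We can therefore write
$$q(x)=(x-x_0)^TA(x-x_0)-r.$$
It suffices to prove that $r\le\sigma^2\operatorname{tr}A$, and we may assume that $A\ne0$.

Suppose first that $q$ has rank at most $k$. It is non-negative on the closure of $\Lambda+\ker A$. This closure is $S+L$, where $S\supseteq\ker A$ is a subspace, $\Pi$ is the projection onto $S^\perp$, and $L=\Pi\Lambda$ is a lattice. Evaluating $q$ at $x+x_0-\Pi x_0$ gives
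$$r\le(x-\Pi x_0)^TA(x-\Pi x_0)\qquad(x\in L).$$
Now $L^*$ is a sublattice of $\Lambda^*$ of rank at most $k$. By (L3), Lemma 1 applies to $\sqrt\Gamma L$ and the form induced by $A$ on $S^\perp$. This gives $r\le(C_0/\Gamma)\operatorname{tr}A$.

Suppose next that $q$ defines a CG cut of rank $j$. Then $r<1$, and $2x^TAy$ is an integer for all $x,y\in\Lambda$. In particular, $\ker A$ is spanned by lattice vectors. Let $L$ be the projection of $\Lambda$ orthogonal to $\ker A$. On a basis of $L$, the form $2A$ has a positive definite integer Gram matrix, whose determinant is at least 1. The arithmetic–geometric mean inequality, (L3) and (3) give
$$\operatorname{tr}A\ge\tfrac j2\det(L^*)^{2/j}\ge\tfrac j2c_0n^{1-j/n}\ge c_0n/4\ge\Gamma/4.$$
Thus $\sigma^2\operatorname{tr}A\ge1>r$, and the claim is proved.

Choose $t$ at distance $\mu(\Lambda)$ from $\Lambda$, and let $f(x)=\|x-t\|^2$. Since $\det\Lambda=1$, a ball of radius $\mu(\Lambda)$ has volume at least 1. Hence $z_I\ge n/(2\pi e)$, while $z_C=0$ and $z_R\le n\sigma^2$. The ratio is at least $\Gamma/(2\pi eC_0)$. □

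## 5 The free case: upper bounds

We treat the split inequalities first. After some preparation, we prove the two upper bounds in (1) in Sects. 5.4 and 5.5.

Call $(\Lambda,t,\Sigma)$ a *feasible triple* of dimension $d$ if $\Lambda$ spans $\mathbb R^d$, $t\notin\Lambda$, and $q[t,\Sigma]\ge0$ for all $q$ of rank at most $k$ that are non-negative on $\Lambda$. We write
$$D=\operatorname{dist}(t,\Lambda),\qquad T=\operatorname{tr}\Sigma,$$
and call $D^2/T$ the *value* of the triple. Let $h(n,k)$ be the supremum of the values in dimensions at most $n$.

In suitable coordinates, any strictly convex objective is $\|x-x_0\|^2$ plus a constant. By Cauchy–Schwarz,
$$\operatorname{dist}(x_0,\Lambda)^2\le(\|t-x_0\|+D)^2\le(1+h(n,k))(\|t-x_0\|^2+T).\tag{4}$$
Therefore $g(n,k)\le h(n,k)+1$.

Feasibility has the following consequence:
$$\operatorname{rank}A\le k\ \text{ and }\ x^TAx\ge\beta\ \ (x\in\Lambda-t)\quad\Longrightarrow\quad A\bullet\Sigma\ge\beta.\tag{5}$$
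In particular, $h(n,k)\le1$ when $n\le k$.

Finally, let $\Pi$ be an orthogonal projection, and let $L\supseteq\Pi\Lambda$ be a lattice in its range with $\Pi t\notin L$. Composing quadratics with $\Pi$ shows that $(L,\Pi t,\Pi\Sigma\Pi)$ is feasible. This operation does not increase $T$.

### 5.1 Split inequalities

The following proof adapts the Gaussian certificate of Aharonov and Regev [2]. We write $\langle\xi\rangle$ for the distance from $\xi$ to $\mathbb Z$.

**Proposition 2** *If $(t,\Sigma)$ satisfies the split inequalities for a lattice spanning $\mathbb R^d$, then $D^2\le5dT$.*

*Proof* The split inequalities give, for every $v\in\Lambda^*$,
$$v^T\Sigma v\ge\langle v^Tt\rangle^2\ge\frac{1-\cos(2\pi v^Tt)}{2\pi^2}.$$
Thus $\Sigma$ is psd, and we may assume that $D>0$. Scale so that $D=\sqrt d$, and average over a Gaussian vector with parameter 1. By (G1) and (G2), we obtain $T\ge(1-1/e)/\pi>1/5$. □

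As in (4), this gives the bound $5n+1$ in Theorem 1.

### 5.2 Reduced triples

Put $c_1=C_0^{-1/2}$. A feasible triple of dimension $d$ is *reduced* if:

- $D\ge\sqrt d$ and $\mu(\Lambda)\le8\sqrt d$;
- every sublattice of $\Lambda$ of rank $j$ has determinant at least $c_1^j$.

**Lemma 2** *Given a feasible triple of dimension at most $n$, there is one of dimension $d\le n$, with at least half the value, that either is reduced or has $d\le n/2$.*

*Proof* Scale so that $D^2=2n$. Consider the closed subgroups that contain $\Lambda$ and lie at distance $D$ from $t$. The closure of the union of a chain of such groups is again one, so there is a maximal such group $G$. Write $G=S+L$, with $S$ a subspace and $L$ a lattice spanning $S^\perp$.

If $y\in\frac12L\setminus L$, then $G\cup(G+y)$ is a larger closed subgroup. Hence $\operatorname{dist}(t,G+y)<D$, and so $\operatorname{dist}(y,L)\le2D$. It follows that $\mu(L)\le\mu(L)/2+2D$, that is, $\mu(L)\le4D$.

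Project onto $S^\perp$ and use the lattice $L$. Let $L'$ be the largest member of its canonical filtration whose factors are all below $c_1$. By (L2), $\mu(L')^2\le n$. Project orthogonally to $L'$, and let $d$ be the resulting dimension. By (2), the squared distance is still at least $n\ge d$. The determinant condition follows from (L1). If $d>n/2$, the covering radius is at most $4\sqrt{2n}\le8\sqrt d$. □

**Lemma 3** *There is an absolute constant $K\ge1$ such that, in every reduced triple and for all $s,R>0$:*

*(a) $\rho_s(\Lambda)\le e^{Ks^2d}$;*

*(b) every ball of radius $R\sqrt d$ contains at most $(1+KR)^d$ points of $\Lambda$.*

*Proof* Lemma 1, applied to $c_1\Lambda^*$, gives $\mu(\Lambda^*)^2\le C_0^2d$. Pairing $v$ with $-v$ shows that
$$\rho_{1/s}(\Lambda^*+y)\ge e^{-\pi s^2\|y\|^2}\rho_{1/s}(\Lambda^*).$$
Integrating over the Voronoi cell of $\Lambda^*$ and using Poisson summation, we get
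$$\rho_s(\Lambda)=s^d\det(\Lambda^*)\rho_{1/s}(\Lambda^*)\le e^{\pi C_0^2s^2d}.$$
This proves (a).

Since $\rho_s(\Lambda+y)\le\rho_s(\Lambda)$, the count in (b) is at most $e^{\pi R^2d/s^2}\rho_s(\Lambda)$. Taking $s^2=R$ gives $e^{CRd}$, which suffices when $R\le1$. When $R\ge1$, the Voronoi cells of the points lie in a ball of radius $(R+8)\sqrt d$. Each has volume at least $c_1^d$, so there are at most $(CR)^d$ of them. □

### 5.3 An anti-concentration lemma

We combine the level-set method of Halász [11] with (G3).

**Lemma 4** *Let $v$ be a Gaussian vector of $\Lambda^*$ with parameter $s$. Suppose that $\varphi_s(\theta z)\le e^{-\eta^2}$ for some $\theta\in[0,1]$ and $\eta>0$. Then $\Pr(|v^Tz|\le B)\le90B/\eta$ for all $B\ge1$.*

*Proof* Put $\psi=\sqrt{-\ln\varphi_s}$. By (G3), the sequence $\psi(x+jy)^2-j^2\psi(y)^2$ is concave in $j\in\mathbb Z$. Comparing its terms at $-j$, $0$ and $1$ gives
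$$\psi(x+y)^2\le(1+1/j)\psi(x)^2+(j+1)\psi(y)^2\qquad(j\ge1).$$
Take $j=\lfloor\psi(x)/\psi(y)\rfloor+1$, or let $j\to\infty$ if $\psi(y)=0$. Since $\psi$ is even, we obtain
$$|\psi(x+y)-\psi(x)|\le2\psi(y).\tag{6}$$

For $\delta>0$, let $E_\delta=\{\theta\in[0,1]:\psi(\theta z)\le\delta\}$. By continuity, for each integer $0\le l\le\eta/(5\delta)$ there is a $\theta_l\in[0,1]$ with $\psi(\theta_lz)=5l\delta$. By (6), the sets $\theta_l+E_\delta$ are disjoint subsets of $[0,2]$. So $E_\delta$ has measure at most $10\delta/\eta$, and
$$\int_0^1\varphi_s(\theta z)\,d\theta\le\int_0^\infty2\delta e^{-\delta^2}\,\frac{10\delta}{\eta}\,d\delta=\frac{5\sqrt\pi}{\eta}.$$

The function $\int_{-1}^1(1-|u|)e^{2\pi iu\xi}du=(\sin(\pi\xi)/(\pi\xi))^2$ is non-negative, and is at least $4/\pi^2$ when $|\xi|\le1/2$. Setting $\xi=v^Tz/(2B)$ and taking expectations gives
$$\Pr(|v^Tz|\le B)\le\pi^2B\int_0^1\varphi_s(\theta z)\,d\theta\le90B/\eta.\qquad\square$$

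### 5.4 Improving on the split inequalities

We build a random inequality in two stages, in the spirit of Korkine–Zolotarev reduction. A first set of dual vectors deals with all lattice points near $t$. The remaining points lie in slices that are far from $t$, and these can be handled by much shorter dual vectors.

**Lemma 5** *There is an absolute constant $0<\varepsilon\le1/200$ such that every reduced triple of dimension $d\ge k$ has value at most $Cd^{1-2\varepsilon k/d}$.*

*Proof* The constant $\varepsilon$ is fixed in Step 2. Put $M=\lfloor d^{\varepsilon k/d}\rfloor$. By Proposition 2, we may assume that $M$ exceeds any given absolute constant. Then $d$ is large and $k\ge d/\ln d$. Set
$$H=M^{13},\qquad\lambda=4HM\le d^{1/8},\qquad J=\lfloor\tfrac1{10}\log_2d\rfloor.$$
We will find a matrix $A$ of rank at most $k$ such that $A\bullet\Sigma\le3T$ and $x^TAx\ge M^2$ on $\Lambda-t$. Then (5) and $D^2\le64d$ give $D^2/T\le192d/M^2$, as required.

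*Step 1: counting points.* Let $Z$ be the set of points of norm at most $2\lambda\sqrt d$ in $\bigcup_{l=1}^H(\Lambda-lt)$. Define
$$\Delta(z)=d^{-1/2}\max_{0\le\theta\le1}\operatorname{dist}(\theta z,\Lambda).$$
Put $Z_0=Z$, and $Z_j=\{z\in Z:\Delta(z)<4^{1-j}\}$ for $j\ge1$. We claim that
$$|Z_j|\le\exp(C_12^{-j}d\ln M)\qquad(0\le j\le J+1),\tag{7}$$
where $C_1$ is an absolute constant independent of $\varepsilon$.

For $j=0$, use Lemma 3(b). For $j\ge1$, let $\delta=4^{1-j}$ and $r=\lceil\log_2(2\lambda/\delta)\rceil\le2j+\log_2\lambda$. Given $z\in Z_j$, put $z_0=z$. For $1\le i\le r$, choose $z_i\in\Lambda$ within $\delta\sqrt d$ of $2^{-i}z$, taking $z_r=0$. Then $\|z_i-2z_{i+1}\|\le3\delta\sqrt d$. Counting these sequences backwards by Lemma 3(b) gives $|Z_j|\le H(1+3K\delta)^{dr}$, which implies (7).

Write $Z_*=Z_{J+1}$. By (7), $H|Z_*|\le\exp(Cd^{9/10}\ln d)=e^{o(k)}$. Also, $Z_*$ is disjoint from $\Lambda-t$, because $D\ge\sqrt d$.

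*Step 2: the first stage.* For $0\le j\le J$, let
$$s_j=2^{j+1}\sqrt K,\qquad a_j=\lfloor2^{-j}k/4\rfloor\ge2^{-j}k/8.$$
Draw independent Gaussian vectors $v_{j1},\dots,v_{ja_j}$ of $\Lambda^*$ with parameter $s_j$. There are at most $k/2$ vectors in all. Put
$$P=\frac1k\sum_{j,i}s_j^{-2}v_{ji}v_{ji}^T.$$
By (G1) and Markov's inequality, $P\bullet\Sigma\le T$ with probability at least $1/2$.

Let $z\in Z_j\setminus Z_{j+1}$, with $j\le J$. For some $\theta\in[0,1]$, the point $y=\theta z$ is at distance at least $4^{-j}\sqrt d$ from $\Lambda$. Lemma 3(a) gives
$$\varphi_{s_j}(y)\le\rho_{1/s_j}(\Lambda+y)\le\exp\!\big(-\tfrac{3\pi}4s_j^216^{-j}d\big)\,\rho_{2/s_j}(\Lambda)\le\exp(-4^{-j}d).$$
If $z^TPz\le\lambda^2$, then at least half of the indices $i\le a_j$ satisfy $|v_{ji}^Tz|\le4\cdot2^{j/2}s_j\lambda$. By Lemma 4, each of these events has probability at most $C2^{5j/2}\lambda/\sqrt d\le Cd^{-1/8}$. Hence
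$$\Pr(z^TPz\le\lambda^2)\le2^{a_j}(Cd^{-1/8})^{a_j/2}\le d^{-a_j/20}\le\exp(-2^{-j}k\ln d/160).$$

Fix $\varepsilon=\min\{1/200,\,1/(320C_1)\}$, and note that $d\ln M\le\varepsilon k\ln d$. By (7), these probabilities sum to at most $(J+1)\exp(-d^{9/10}/320)$ over $Z\setminus Z_*$. We can therefore fix the vectors so that
$$P\bullet\Sigma\le T\qquad\text{and}\qquad z^TPz>\lambda^2\quad(z\in Z\setminus Z_*).\tag{8}$$

*Step 3: the remaining slices.* Let $W$ be the span of the $v_{ji}$, and let $\Pi$ and $\Pi'$ be the projections onto $W$ and $W^\perp$. The lattice $\Lambda'=\Lambda\cap W^\perp$ spans $W^\perp$, which has dimension at least $d/2$.

Call a coset $x+\Lambda'\subseteq\Lambda-t$ *critical* if $x^TPx\le M^2$ and $\|\Pi x\|\le M$. A coset is determined by the numbers $y_{ji}=v_{ji}^Tx$, each of which lies in a fixed translate of $\mathbb Z$. For a critical coset, $\sum y_{ji}^2/(s_jM)^2\le k$. Since $\rho_s(\mathbb Z+\alpha)\le1+s$ and $\sum ja_j\le k/2$, the number of critical cosets is at most
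$$e^{\pi k}\prod_j(1+s_jM)^{a_j}\le(CM)^{k/2}\le M^k.$$

Call a critical coset *exceptional* if
$$\operatorname{dist}(l\,\Pi'x,\Lambda')<\lambda\sqrt d\tag{9}$$
for some integer $1\le l\le H$. In that case, some $z\in lx+\Lambda'$ satisfies $\|\Pi'z\|<\lambda\sqrt d$, $\|\Pi z\|\le\lambda$ and $z^TPz\le\lambda^2$. This point lies in $Z$, and hence in $Z_*$ by (8). Consequently, (9) never holds with $l=1$. Moreover, the pair $(l,z)$ determines $\Pi x$, and with it the coset. So there are at most $H|Z_*|\le e^{o(k)}$ exceptional cosets.

*Step 4: the second stage.* Let $m=\lfloor k/2\rfloor\ge k/3$. Draw independent Gaussian vectors $w_1,\dots,w_m$ of $(\Lambda'/\lambda)^*$ with parameter 1, and put $P'=\frac1m\sum_r w_rw_r^T$. As before, $P'\bullet\Sigma\le T$ with probability at least $1/2$.

On a critical coset, $\xi_r=w_r^Tx/\lambda$ is constant modulo 1. Say that the coset *fails* if at least $3m/4$ indices satisfy $\langle\xi_r\rangle\le1/(2H)$. If it does not fail, then all its points satisfy
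$$x^TP'x\ge\lambda^2/(16H^2)=M^2.$$

Let $p=\Pr(\langle\xi_1\rangle\le1/(2H))$. By (G2), we have $0<\mathbb E\,e^{2\pi il\xi_1}\le e^{-d/2}$ whenever (9) is false. Using $l=1$ and applying Markov's inequality to $1+\cos(2\pi\xi_1)$ gives $p\le0.7$. By Hoeffding's inequality, any critical coset fails with probability at most $e^{-m/200}$.

For a critical coset that is not exceptional, consider instead $|\sum_{l=0}^{H-1}e^{2\pi il\xi_1}|^2$. Its mean is at most $H+H^2e^{-d/2}\le2H$. It is at least $(2H/\pi)^2$ when $\langle\xi_1\rangle\le1/(2H)$. Thus $p\le5/H$, and the coset fails with probability at most $(20/H)^{m/2}\le M^{-2k}$.

The probability that any critical coset fails is at most $e^{o(k)-k/600}+M^{-k}<1/2$. So we can fix the $w_r$ such that none fails and $P'\bullet\Sigma\le T$. The matrix $A=\Pi+P+P'$ has rank at most $\dim W+m\le k$, and has the required properties. □

**Proposition 3** *For $1\le k\le n$, we have $h(n,k)\le Cn^{1-2\varepsilon k/n}$.*

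*Proof* For $k\le2$, use Proposition 2 and (3). For $k\ge3$, put $\omega=n^{-2\varepsilon k/n}$. We show by induction that $h(m,k)\le C'm\omega$ for $k/2\le m\le n$, with $C'$ a large absolute constant.

By (3), $m\omega\ge1/4$. This settles the case $m\le k$. For $m>k$, apply Lemma 2 with $m$ in place of $n$, losing a factor of at most 2. There are three possibilities for the new triple:

- If $d\le m/2$, its value is at most $C'\lfloor m/2\rfloor\omega$, by induction.
- If $d\le k$, its value is at most 1.
- Otherwise it is reduced. Lemma 5 bounds its value by $Cd\omega$, since $d^{1/d}\ge n^{1/n}$ for $3\le d\le n$.

Each possibility gives the claim. □

### 5.5 Ranks close to $n$

We now show that about $n/\log n$ dimensions can be projected away at the cost of a constant factor.

**Lemma 6** *For sufficiently large $n$, we have $h(n,k)\le C\,h(n-m,k)$, where $m=\lfloor n/(50\ln n)\rfloor$.*

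*Proof* By Lemma 2, it suffices to treat a reduced triple with $n/2<d\le n$. Let $\delta>0$ be a small absolute constant, and put $r=\delta\sqrt d$. Draw independent standard normal vectors $\zeta_1,\dots,\zeta_m\in\mathbb R^d$, and let $u_i$ be the point of $\Lambda$ nearest to $d^3\zeta_i$. Recall that a standard normal vector has norm greater than $2\sqrt d$ with probability at most $e^{-d/2}$.

We claim that, for each fixed $\theta\in[-\frac12,\frac12]^m$,
$$\Pr\Big(\operatorname{dist}\big(t-\textstyle\sum_i\theta_iu_i,\ \Lambda\big)\le r\Big)\le3(3/4)^d.\tag{10}$$

*Case 1: $\|\theta\|_1\le\delta/8$.* Then $\sum\theta_iu_i$ is within $r$ of $\sigma\zeta$, where $\sigma=d^3\|\theta\|$ and $\zeta$ is standard normal. So the event implies $\operatorname{dist}(t-\sigma\zeta,\Lambda)\le2r$. If $\sigma\le1/4$, this forces $\|\zeta\|>2\sqrt d$, because $D\ge\sqrt d$.

If $\sigma>1/4$, write $\sigma\zeta$ as $\zeta'/4$ plus an independent normal vector, with $\zeta'$ standard normal. Condition on the second summand. The event then puts $\zeta'/4$ within $2r$ of a fixed translate of $\Lambda$. When $\|\zeta'\|\le2\sqrt d$, Lemma 3(b) shows that at most $(1+K)^d$ points of this translate are relevant. Each ball of radius $2r$ contains $\zeta'/4$ with probability at most $(8\sqrt e\,\delta)^d$. This proves (10) for small $\delta$.

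*Case 2: $\|\theta\|_1>\delta/8$.* Choose $i$ such that $\tau=\theta_i$ satisfies $|\tau|>\delta/(8m)$, and condition on the other vectors. The event says that $\tau u_i$ is within $r$ of some point $p$ of a fixed translate $\Lambda+y$.

Let $E_p$ be the union of the Voronoi cells of the points of $\Lambda$ within $r/|\tau|$ of $p/\tau$. The event requires $d^3\zeta_i\in\bigcup_pE_p$. Let $Q_p$ be the Voronoi cell of $p/\tau$ in $(\Lambda+y)/\tau$. The sets $Q_p$ tile $\mathbb R^d$, and Lemma 3(b) gives
$$\operatorname{vol}E_p\le(|\tau|+K\delta)^d\operatorname{vol}Q_p\le(3/4)^d\operatorname{vol}Q_p.$$
The set $E_p\cup Q_p$ has diameter $O(d^{3/2})$. If it meets the ball of radius $2d^{7/2}$ about the origin, the density of $d^3\zeta_i$ varies on it by a factor $e^{O(1/d)}\le2$. Summing over $p$ bounds the probability by $e^{-d/2}+2(3/4)^d$, and (10) follows.

Now apply (10) to all points of $d^{-5}\mathbb Z^m$ in the cube. There are at most $d^{6m}\le e^{0.24d}$ of them, and $\ln(4/3)>0.28$. So, with probability tending to 1, none of these events occurs and $\|u_i\|\le3d^{7/2}$ for all $i$.

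The $u_i$ are also linearly independent with probability tending to 1. Indeed, $d^3\zeta_i$ lies within $8\sqrt d$ of a given hyperplane with probability at most $8d^{-5/2}$.

Fix such vectors, and let $U$ be their span. Rounding any $\theta$ in the cube to the grid changes $\sum\theta_iu_i$ by at most $3md^{-3/2}\le r/2$. Hence
$$\operatorname{dist}(t,\Lambda+U)\ge r/2\ge\delta D/16.$$
Projecting orthogonally to $U$ lowers the dimension by $m$, and lowers the value by at most a constant factor. □

**Proposition 4** *For $1\le k\le n$, we have $h(n,k)\le Cn^{C(1-k/n)}$.*

*Proof* If $k<n/2$ or $n$ is bounded, use Proposition 2. Otherwise, apply Lemma 6 repeatedly until the dimension is at most $k$. Each application lowers the dimension by at least $n/(200\ln n)$. So at most $1+200(1-k/n)\ln n$ applications are needed. □

Propositions 1–4 and inequality (4) prove Theorem 1. Corollary 1 follows directly from (1).

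## 6 The non-negative case

The two propositions in this section prove Theorem 2.

### 6.1 Rank $n-2$

We place an integer point just outside a face of the orthant, and show that inequalities of rank at most $n-2$ can barely detect its absence.

Fix $a\in\mathbb R^n$ with coordinates linearly independent over $\mathbb Q$, and let $\mathcal H=\{x:a^Tx>0\}$.

**Lemma 7** *If $q$ has rank at most $n-2$ and is non-negative on $\mathcal H\cap\mathbb Z^n$, then $q(0)\ge0$.*

*Proof* Since $\ker A$ has dimension at least 2, there is a $u\ne0$ with $Au=0$, $a^Tu=0$ and $b^Tu\le0$. By Kronecker's theorem, the closure of $\mathbb Z^n-\mathbb R_+u$ contains the smallest rational subspace containing $u$. Choose a non-zero integer vector $z$ in that subspace. Then $a^Tz\ne0$, and we may assume that $a^Tz>0$.

For $\delta>0$, write $\delta z=\lim(y_i-s_iu)$, with $y_i\in\mathbb Z^n$ and $s_i\ge0$. Since $a^Ty_i\to\delta a^Tz>0$, we have $y_i\in\mathcal H$ for large $i$. For these indices,
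$$q(y_i-s_iu)=q(y_i)-2s_ib^Tu\ge0.$$
Thus $q(\delta z)\ge0$, and we let $\delta\to0$. □

**Proposition 5** *For each $n\ge3$, the relaxation $R^+_{n,n-2}\cap\mathrm{MIQ}_{n,0}\cap\mathrm{MIQ}^+_{0,n}$ has unbounded gap ratio over strictly convex quadratic objectives with rational coefficients.*

*Proof* Let $F_0\subset\mathcal H$ be an integer translate of $\{0,1,2\}^n$. No non-zero quadratic vanishes on $F_0$. For a small rational $\eta>0$, consider the distribution with mass $1-\eta$ at the origin and mass $\eta$ spread uniformly over $F_0$. Let $t$ and $\Sigma$ be its mean and covariance.

Consider the quadratics $q$ that have rank at most $n-2$, a coefficient vector of unit norm, and $q[t,\Sigma]\le0$. They form a compact set. By Lemma 7, each is negative at some point of $\mathcal H\cap\mathbb Z^n$. Compactness therefore gives a finite set $F_1\subset\mathcal H\cap\mathbb Z^n$ such that
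$$\operatorname{rank}q\le n-2,\quad q\ge0\text{ on }F_1\quad\Longrightarrow\quad q[t,\Sigma]\ge0.$$
A quadratic of any rank that is non-negative on $\mathcal H$ is also non-negative at the origin. So the same argument gives a finite set $F_2\subset\mathcal H$ such that $q\ge0$ on $F_2$ implies $q[t,\Sigma]\ge0$.

Let $F=F_0\cup F_1\cup F_2$. Take primitive integer vectors whose directions converge to that of $a$. Their norms tend to infinity, so one of them, say $v$, satisfies $v^Tx\ge1$ on $F$. Complete $v^T$ to a unimodular matrix $U$ having it as first row. Choose $w\in\mathbb Z^n$ with $w_1=-1$ and with its other entries so large that
$$O=\{x:Ux+w\ge0\}$$
contains $F$. Note that $0\notin O$. The substitution $x'=Ux+w$ maps $O$ onto $\mathbb R^n_+$ and $\mathbb Z^n$ onto itself, so we may treat $O$ as the orthant.

Since $O\supseteq F_1\cup F_2$, the pair $(t,\Sigma)$ corresponds to a point of both $R^+_{n,n-2}$ and $\mathrm{MIQ}^+_{0,n}$. In particular, $t\in O$. That point also lies in $\mathrm{MIQ}_{n,0}$, because it comes from a distribution on integer points.

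For $f(x)=\|x-t\|^2$, we have $z_C=0$, $z_R\le\operatorname{tr}\Sigma$ and $z_I\ge(1-\|t\|)^2$. Both $t$ and $\Sigma$ tend to zero with $\eta$. □

In particular, the gap inequalities and all non-standard splits together give no guarantee once $n\ge4$.

### 6.2 Rank $n-1$

One more unit of rank allows inequalities defined by paraboloids, which handle such boundary effects.

**Proposition 6** *For $n\ge2$, we have $g^+(n,n-1)\le\max\{5,\,16g(n,n-1)\}\le C$.*

*Proof* Normalise the objective so that $z_C=0$ and $z_I=1$. Choose coordinates in which its quadratic part is $\|x\|^2$, and let $O$ and $\Lambda$ be the images of $\mathbb R^n_+$ and $\mathbb Z^n$. If $x_0$ minimises $f$ over $O$, then
$$f(x)=\|x-x_0\|^2+\ell(x),$$
where $\ell$ is affine, vanishes at $x_0$ and is non-negative on $O$.

Suppose that the ball of radius $1/4$ about $x_0$ lies in $O$. Then $\ell=0$, and the ball contains no point of $\Lambda$. Since $R^+_{n,n-1}\subseteq R_{n,n-1}$, we obtain $z_R\ge1/(16g(n,n-1))$.

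Otherwise, there is an affine function $p$, with unit gradient, such that $p\ge0$ on $O$ and $p(x_0)\le1/4$. Let $\Pi$ be the projection orthogonal to this gradient. Every $x\in O\cap\Lambda$ satisfies
$$\|\Pi(x-x_0)\|^2+\ell(x)+p(x)+\tfrac1{16}\ge1.\tag{11}$$
This is clear if $p(x)\ge1$. If $p(x)<1$, then $(p(x)-p(x_0))^2\le p(x)+1/16$, so the left side is at least $f(x)\ge1$.

Inequality (11) has rank $n-1$. Apply it to a point $(t,\Sigma)$ of the relaxation, and put
$$z=f[t,\Sigma]=\|t-x_0\|^2+\operatorname{tr}\Sigma+\ell(t).$$
All three terms are non-negative, so $p(t)\le1/4+\sqrt z$. Hence $z+\sqrt z\ge11/16$, which gives $z\ge1/5$.

Finally, $g(n,n-1)\le Cn^{C/n}$ by Theorem 1, and this is bounded. □

## 7 Concluding remarks

For worst-case strictly convex objectives in free variables, the split inequalities of [5] are within a constant factor of the best family of rank $O(n/\log n)$. In non-negative variables, any guarantee requires rank at least $n-1$. The lower bound in the free case is asymptotic, and we have not tried to optimise its constant.

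Two problems remain open. The first is to find the exact exponent of $g(n,\lfloor\kappa n\rfloor)$ for fixed $0<\kappa<1$. Suppose that the lower bound in (1) is tight. The proof of Proposition 1 then shows that every lattice of determinant 1 has a sublattice $N$, of some rank $1\le j\le k$, with $\det(N)^{2/j}=O(n^{1-k/n})$. This links the problem to Rankin's constants, whose exponents are likewise known only up to a constant factor (see [1]).

The second is to find explicit instances attaining the lower bound, since the lattices in (L3) are obtained by a probabilistic argument.

## References

1. Aggarwal, D., Espitau, T., Peters, S., Stephens-Davidowitz, N.: Recursive lattice reduction: a framework for finding short lattice vectors. arXiv:2311.15064 (2023)
2. Aharonov, D., Regev, O.: Lattice problems in NP ∩ coNP. J. ACM **52**, 749–765 (2005)
3. Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Math. Ann. **296**, 625–635 (1993)
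4. Buchheim, C., Traversi, E.: On the separation of split inequalities for non-convex quadratic integer programming. Discrete Optim. **15**, 1–14 (2015)
5. Burer, S., Letchford, A.N.: Unbounded convex sets for non-convex mixed-integer quadratic programming. Math. Program. **143**, 231–256 (2014)
6. Dadush, D., Regev, O.: Towards strong reverse Minkowski-type inequalities for lattices. In: Proc. FOCS (2016). arXiv:1606.06913
7. Dutour, M.: Infinite serie of extreme Delaunay polytopes. Eur. J. Combin. **26**, 129–132 (2005)
8. Erdahl, R.: A cone of inhomogeneous second-order polynomials. Discrete Comput. Geom. **8**, 387–416 (1992)
9. Galli, L., Kaparis, K., Letchford, A.N.: Gap inequalities for non-convex mixed-integer quadratic programs. Oper. Res. Lett. **39**, 297–300 (2011)
10. Grayson, D.R.: Reduction theory using semistability. Comment. Math. Helv. **59**, 600–634 (1984)
11. Halász, G.: Estimates for the concentration function of combinatorial number theory and probability. Period. Math. Hungar. **8**, 197–211 (1977)
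12. Klartag, B., Lehec, J.: Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geom. Funct. Anal. **35** (2025)
13. Letwin, B., Reis, V., Rothvoss, T.: Strongly log-concave measures and lattices. arXiv:2610.29238 (2026)
14. Park, J., Boyd, S.: Concave quadratic cuts for mixed-integer quadratic problems. arXiv:1510.06421 (2015)
15. Regev, O., Stephens-Davidowitz, N.: An inequality for Gaussians on lattices. SIAM J. Discrete Math. **31**, 749–757 (2017)
16. Regev, O., Stephens-Davidowitz, N.: A reverse Minkowski theorem. Ann. Math. **199**, 1–49 (2024)
17. Shapira, U., Weiss, B.: A volume estimate for the set of stable lattices. C. R. Math. **352** (2014). arXiv:1408.1248
18. Thunder, J.L.: Higher-dimensional analogs of Hermite's constant. Michigan Math. J. **45**, 301–314 (1998)
19. Wei, L., Xu, T., Yu, K.: On the Chvátal–Gomory closure of integer quadratic programs. arXiv:2610.34053 (2026)
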